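# A SHORT PROOF OF UNIQUENESS OF THE EQUILIBRIUM POINT OF LOSS NETWORKS WITH ROUTING

Claude

*Autonomous unpublished manuscript*

Antunes, Fricker, Robert and Tibi proved that, under Kelly's scaling, the dynamical system associated with a multiclass loss network with Markovian routing and unit capacity requirements has a unique equilibrium point. This paper gives a short proof of their theorem in its full generality. Uniqueness follows by summing one elementary identity for the function $u\log u-u+1$ over the arcs of the network. The same computation provides a Lyapunov function and shows that all the trajectories of the dynamical system converge exponentially fast to the equilibrium point.

**1. Introduction.** The networks considered in this paper were introduced by Antunes, Fricker, Robert and Tibi [2] as models of cellular systems. They have two features.

1. Customers of several classes move from node to node, each class according to its own Markov chain.
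2. Each customer uses one unit of capacity at its current node, and is lost if it tries to enter a full node.

When arrival rates and capacities grow in proportion, which is Kelly's scaling [5], the rescaled state follows a deterministic dynamical system. The main result of [2], Theorem 2 there, states that this system has exactly one equilibrium point.

*The equilibrium points.* At equilibrium, the amount of class $r$ customers at node $i$ satisfies
$$x_{i,r}=\tau_i(x)\,a_{i,r}(x).$$
Here $a_{i,r}(x)$ is the load offered to the node, an affine function of $x$, and $\tau_i(x)$ is the acceptance probability, which equals 1 unless the node is full. Existence follows from Brouwer's theorem. The difficulty is uniqueness: as observed in [2], the natural fixed point map is in general not a contraction for the usual norms.

*Related work.* The proof in [2], the only one known to the author, has three steps.

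- With the acceptance probabilities frozen, the equations are solved by a series over the paths of a killed Markov chain. A transience argument shows that there is no other solution.
- The series of two equilibrium points are compared, with weights equal to the logarithms of the ratios of their acceptance probabilities.
- The sign of the result is given by an inequality for pairs of infinite sequences. It is proved in an appendix by induction and a case analysis, with a separate argument for the case of equality.

Khanin, Khmelev, Rybko and Vladimirov [6] had obtained a uniqueness result of a similar kind for the steady solutions of a fluid FIFO reentrant line with constant viscosities.

Summing a convexity inequality along a balanced flow is a classical technique. It underlies the theory of complex balanced reaction networks of Horn and Jackson [4]; see Anderson [1] for a brief account. Entropy functions were used for fluid models of queueing networks by Bramson [3], and for mean field loss networks by Tibi [8]. When no customer is rejected, Lemma 1 below reduces to a dissipation inequality for Markovian routing of the type used by Massoulié [7], Lemma 7, and by Vlasiou, Zhang and Zwart [9].

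*Results of the paper.* Two ideas of [2] are kept. One is the map to which Brouwer's theorem is applied. The other is to weight the difference of two occupancies by a factor having the sign of the difference of the acceptance probabilities.

The new observation is that, if this factor is $\tau_i(y)/\tau_i(x)-1$, the comparison of two states $x$ and $y$ can be read directly from the equilibrium equations, by a single finite summation. The path series, the transience argument and the inequality for sequences are then all unnecessary. Moreover, only one of the two states has to be an equilibrium point. This gives the exponential convergence of the trajectories, which is not proved in [2].

The only outside result used is Brouwer's theorem. The convergence of the rescaled Markov process to the dynamical system, Theorem 1 of [2], is neither used nor reproved here.

Section 2 recalls the model. Section 3 contains the whole proof of existence and uniqueness. Section 4, which is not needed for that proof, deals with the trajectories.

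**2. The model.** There is a finite set $I$ of nodes and a finite set $R$ of classes. For the scaling parameter $N$, node $i$ has capacity $\lfloor c_iN\rfloor$, with $c_i>0$. Class $r$ is described as follows.

- *Arrivals.* They form a Poisson process with rate $\lambda_rN$, $\lambda_r>0$. The entry node has distribution $q_r$.
- *Call duration.* A call ends at rate $\mu_r\ge0$.
- *Routing.* A customer leaves its node $j$ at rate $\gamma_r>0$. It then tries to enter node $i$ with probability $p^{(r)}(j,i)$, and exits with the remaining probability.

The sub-Markovian matrices $p^{(r)}$ on $I$ are arbitrary. In particular, routes may loop forever, even when $\mu_r=0$.

*Notation.* Let $I_r$ be the set of nodes visited with positive probability by the chain with initial distribution $q_r$ and matrix $p^{(r)}$. With $|x_i|=\sum_r x_{i,r}$, the set of rescaled states is
$$\mathcal X_c=\{x\in\mathbb R_+^{I\times R}:\ |x_i|\le c_i \text{ for all } i,\ \ x_{i,r}=0\text{ if }i\notin I_r\}.$$
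A state $x$ is called *positive* if $x_{i,r}>0$ whenever $i\in I_r$.

External arrivals are viewed as coming from an extra vertex $0$, with the convention that $x_{0,r}=1$ for every state $x$. Put $\kappa_r=\gamma_r+\mu_r$ and, for $i,j\in I$,
$$P_r(0,i)=\frac{\lambda_rq_r(i)}{\kappa_r},\qquad P_r(j,i)=\frac{\gamma_rp^{(r)}(j,i)}{\kappa_r},\qquad a_{i,r}(x)=\sum_{j\in I\cup\{0\}}x_{j,r}P_r(j,i).$$
Let $E_r$ be the set of *arcs* of class $r$, that is, of the pairs $(j,i)$ with $j\in I_r\cup\{0\}$, $i\in I$ and $P_r(j,i)>0$. Two properties are immediate from the definitions.

(A) For $j\in I$, one has $\sum_{i\in I}P_r(j,i)\le1$.

(B) Every arc of $E_r$ ends in $I_r$, and every node of $I_r$ is reached from $0$ by a path of such arcs.

*The dynamical system.* In this notation, the limiting system on $\mathcal X_c$, equation (5) of [2], is
$$\frac{d}{dt}x_{i,r}(t)=\kappa_r\bigl(\tau_i(x(t))\,a_{i,r}(x(t))-x_{i,r}(t)\bigr),\tag{1}$$
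where
$$\tau_i(x)=\begin{cases}1,&\text{if }|x_i|<c_i,\\[4pt] \min\left(1,\dfrac{\sum_r\kappa_rx_{i,r}}{\sum_r\kappa_ra_{i,r}(x)}\right),&\text{if }|x_i|=c_i.\end{cases}\tag{2}$$
The ratio is $+\infty$ if its denominator vanishes. Note that $0<\tau_i(x)\le1$. Furthermore, for $x,y\in\mathcal X_c$ and $i\in I$,
$$\bigl(\tau_i(y)-\tau_i(x)\bigr)\bigl(|y_i|-|x_i|\bigr)\le0.\tag{3}$$
Indeed, if $|y_i|<|x_i|$, then $|y_i|<c_i$, so that $\tau_i(y)=1\ge\tau_i(x)$. The opposite case is symmetric.

**3. Equilibrium points.** An equilibrium point of (1) is a state $x\in\mathcal X_c$ such that
$$x_{i,r}=\tau_i(x)\,a_{i,r}(x),\qquad(i,r)\in I\times R.\tag{4}$$

3.1. *Existence of equilibrium points.* The existence argument is that of [2], and is included for completeness.

PROPOSITION 1 (Existence and positivity). *There is at least one equilibrium point, and every equilibrium point is positive.*

PROOF. Set
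$$\theta_i(x)=\frac{c_i}{\max\bigl(c_i,\sum_ra_{i,r}(x)\bigr)}.$$
By (B), $a_{i,r}(x)=0$ for $x\in\mathcal X_c$ and $i\notin I_r$. Hence the continuous map $x\mapsto(\theta_i(x)a_{i,r}(x))$ sends the nonempty compact convex set $\mathcal X_c$ into itself. By Brouwer's theorem, it has a fixed point $x$.

If $|x_i|<c_i$, then $\theta_i(x)=1=\tau_i(x)$. If $|x_i|=c_i$, then the ratio in (2) equals $\theta_i(x)\le1$, so again $\theta_i(x)=\tau_i(x)$. Thus $x$ solves (4).

For any solution of (4) and any $(j,i)\in E_r$, the relation $x_{j,r}>0$ implies $x_{i,r}>0$. Since $x_{0,r}=1$, positivity follows from (B). □

3.2. *Uniqueness of equilibrium points.* The function
$$h(u)=u\log u-u+1$$
is nonnegative and vanishes only at $u=1$. Expanding both sides shows that, for $u,v>0$,
$$u\,h(v/u)+v\log u=h(v)+u-1.\tag{5}$$

Fix an equilibrium point $x$. For a positive state $y$, define $u_{i,r}=y_{i,r}/x_{i,r}$ for $i\in I_r\cup\{0\}$, so that $u_{0,r}=1$, and
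$$D(y)=\sum_r\ \sum_{(j,i)\in E_r}x_{j,r}P_r(j,i)\,\tau_i(y)\;u_{i,r}\,h(u_{j,r}/u_{i,r}).$$
All the terms of this sum are nonnegative. If $D(y)=0$, then $u_{j,r}=u_{i,r}$ on every arc, hence $u\equiv1$ by (B). Therefore,
$$D(y)>0\quad\text{unless}\quad y=x.\tag{6}$$

LEMMA 1 (Entropy inequality). *For every positive state $y\in\mathcal X_c$,*
$$D(y)+\sum_r\sum_{i\in I_r}\bigl(\tau_i(y)a_{i,r}(y)-y_{i,r}\bigr)\log u_{i,r}\le0.\tag{7}$$

PROOF. Fix a class $r$ and let $D_r(y)$ be its contribution to $D(y)$. Write (5) with $v=u_{j,r}$ and $u=u_{i,r}$, multiply by $x_{j,r}P_r(j,i)\tau_i(y)$ and sum over $(j,i)\in E_r$. Since $x_{j,r}u_{j,r}=y_{j,r}$ and $h(u_{0,r})=0$, this gives
$$\begin{aligned}D_r(y)&+\sum_{i\in I_r}\tau_i(y)a_{i,r}(y)\log u_{i,r}\\&=\sum_{j\in I_r}x_{j,r}h(u_{j,r})\sum_{i\in I_r}P_r(j,i)\tau_i(y)+\sum_{i\in I_r}\tau_i(y)a_{i,r}(x)(u_{i,r}-1).\end{aligned}$$
By (A), and because $\tau_i(y)\le1$ and $h\ge0$, the first term on the right is at most
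$$\sum_{j\in I_r}x_{j,r}h(u_{j,r})=\sum_{j\in I_r}\bigl(y_{j,r}\log u_{j,r}-(y_{j,r}-x_{j,r})\bigr).$$
By (4), the second term equals
$$\sum_{i\in I_r}\frac{\tau_i(y)}{\tau_i(x)}\,(y_{i,r}-x_{i,r}).$$
Now sum over $r$, recalling that $x_{i,r}=y_{i,r}=0$ for $i\notin I_r$. The left-hand side of (7) is thus at most
$$\sum_{i\in I}\left(\frac{\tau_i(y)}{\tau_i(x)}-1\right)\bigl(|y_i|-|x_i|\bigr),$$
and each term of this sum is nonpositive by (3). □

THEOREM 1 (Uniqueness; Theorem 2 of [2]). *The dynamical system* (1) *has exactly one equilibrium point in $\mathcal X_c$.*

PROOF. Proposition 1 provides an equilibrium point $x$. Any equilibrium point $y$ is positive and satisfies (4), so the double sum in (7) vanishes. Hence $D(y)\le0$, and $y=x$ by (6). □

REMARK. The acceptance probability at a node does not depend on the class. This is why the contributions of the classes add up to $|y_i|-|x_i|$ at the end of the proof of Lemma 1. No linear system is solved, so the case of a stochastic routing matrix with $\mu_r=0$ needs no special treatment.

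**4. Convergence to equilibrium.** A *trajectory* is a locally absolutely continuous function $y:[0,+\infty)\to\mathcal X_c$ which satisfies (1) for almost every $t$. Let $x$ be the equilibrium point and, with $h(0)=1$, define the weighted relative entropy
$$V(y)=\sum_r\frac1{\kappa_r}\sum_{i\in I_r}x_{i,r}\,h(y_{i,r}/x_{i,r}),\qquad y\in\mathcal X_c.$$
The double sum in (7) is the derivative of $V$ along (1), which leads to the following result. The norm is the Euclidean one.

THEOREM 2 (Exponential stability). *There are constants $C,\eta>0$, depending only on the parameters of the network, such that every trajectory of* (1) *satisfies*
$$\|y(t)-x\|\le Ce^{-\eta t}\,\|y(0)-x\|,\qquad t\ge0.$$

PROOF. At a full node, the numerator in (2) is at least $c_i\min_r\kappa_r$, while the denominator is bounded on $\mathcal X_c$. Hence there is some $\varepsilon>0$ such that $\tau_i\ge\varepsilon$ on $\mathcal X_c$ for all $i$. For $(j,i)\in E_r$, equation (1) then gives
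$$y_{i,r}(t)\ge\varepsilon\kappa_rP_r(j,i)\int_0^te^{-\kappa_r(t-s)}y_{j,r}(s)\,ds.$$
By induction along the paths in (B), the state $y(t)$ is positive for every $t>0$. Consequently, $V(y(t))$ is locally absolutely continuous on $(0,+\infty)$. Since $h'=\log$, Lemma 1 yields
$$\frac d{dt}V(y(t))\le-D(y(t))\qquad\text{for almost every }t>0.\tag{8}$$

It remains to compare $V$ and $D$. The ratios $y_{i,r}/x_{i,r}$ are bounded on $\mathcal X_c$ by some $M\ge1$, and $h''\ge1/M$ on $(0,M]$. By Taylor's formula, for $u,v\in(0,M]$,
$$u\,h(v/u)=h(v)-h(u)-h'(u)(v-u)\ge\frac{(v-u)^2}{2M}.\tag{9}$$
Taking $u=1$ in (9), and using $\log v\le v-1$, one gets
$$\frac{(v-1)^2}{2M}\le h(v)\le(v-1)^2,\qquad 0\le v\le M,$$
the case $v=0$ following by continuity. So $V(y)$ lies between two positive constant multiples of $\|y-x\|^2$ on $\mathcal X_c$.

For a positive state $y$, inequality (9) also gives
$$D(y)\ge\frac{\varepsilon}{2M}\sum_r\sum_{(j,i)\in E_r}x_{j,r}P_r(j,i)\,(u_{j,r}-u_{i,r})^2.$$
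The right-hand side is a quadratic form in the variables $u_{i,r}-1=(y_{i,r}-x_{i,r})/x_{i,r}$, $i\in I_r$. It is positive definite by (B), since $u_{0,r}=1$. Hence there is some $\eta>0$ such that $D(y)\ge2\eta V(y)$ for all positive states $y$.

From (8), it follows that $V(y(t))\le e^{-2\eta(t-s)}V(y(s))$ for $0<s\le t$. This extends to $s=0$ because $V$ is continuous on $\mathcal X_c$. The two-sided bound on $V$ completes the proof. □
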